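# A Short Proof of the Semismoothness of Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be a symmetric function and let $\lambda$ be the eigenvalue map on real symmetric matrices. Qi and Yang proved that (a) semidifferentiability of $f$ implies directional differentiability of $f\circ\lambda$, (b) $f\circ\lambda$ is $LC^1$ exactly when $f$ is, and (c) $f\circ\lambda$ is $SC^1$ exactly when $f$ is. We give a short proof of these results. It includes their pointwise forms and the fact that $\rho$-order semismoothness of $\nabla f$ implies $\min\{1,\rho\}$-order semismoothness of $\nabla(f\circ\lambda)$. Everything is derived from one expansion, which comes from the inverse function theorem. No Hessian formula, mollification, analytic choice of eigenvectors, or outside bound on eigenvalues or eigenvectors is needed.

**Key words.** spectral function, spectral operator, semismooth function, block diagonalization

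**AMS subject classifications.** 49J52, 15A18, 47A55

## 1. Introduction

Many optimization problems over symmetric matrices involve functions of the eigenvalues. Generalized Newton methods for such problems owe their fast local convergence to semismoothness [13, 17], so one would like to verify this property by looking at the eigenvalues alone. A theorem of Qi and Yang [16] says that this can be done. The purpose of this paper is to prove their theorem by a short and elementary argument.

Write $\mathcal S$ for the space of real symmetric $n\times n$ matrices with the trace inner product, and $\lambda(X)$ for the vector of eigenvalues of $X\in\mathcal S$ in nonincreasing order. A set $\Omega\subseteq\mathbb R^n$, or a function $f$ on such a set, is *symmetric* if permuting the coordinates leaves it unchanged. For symmetric $f$, the composition $f\circ\lambda$ is called a *spectral function*. A differentiable function is $LC^1$ if its gradient is locally Lipschitz, and $SC^1$ if the gradient is also semismooth.

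Lewis [11] showed that differentiability passes from $f$ to $f\circ\lambda$. Lewis and Sendov [12] did the same for twice differentiability and computed the Hessian. The main theorem of Qi and Yang [16, Prop. 4.5] lies between these results. For differentiable symmetric $f$, it states that $\nabla(f\circ\lambda)$ is semismooth at $X$ if and only if $\nabla f$ is semismooth at $\lambda(X)$, and that order $\rho$ for $\nabla f$ gives order $\min\{1,\rho\}$ for $\nabla(f\circ\lambda)$. Their proof builds on the separable case in [3]. It uses both derivative formulas, Rellich's theorem on analytic eigenvectors, the Lipschitz continuity of $\lambda$, an eigenvector bound of Chen and Tseng [4], and mollification. It then estimates the residual entry by entry.

Later work treats *spectral operators*, in which $\nabla f$ is replaced by any map that commutes with permutations. Ding, Sun, Sun, and Toh [7, 8] established the transfer of directional differentiability, Lipschitz continuity, and semismoothness for these operators under corresponding hypotheses, in a setting that also covers rectangular matrices. Their development uses perturbation expansions of singular values and vectors, an explicit derivative formula, a splitting into a smooth part and a remainder, and Steklov averaging. Lipschitz continuity was also studied by Mohebi and Salemi [14] and by Carlsson [6], who obtained the best constant.

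We also work with spectral operators, but we never compute their full derivative. Every matrix near $X$ has the form $e^A(X+K)e^{-A}$, where $K$ commutes with $X$ and $A$ is skew-symmetric. Adding $K$ changes only the eigenvalues, so this step is a vector problem. Conjugating by $e^A$ changes only the eigenvectors, and a spectral operator commutes with this step. It follows that the matrix residual in the definition of semismoothness is an isometric copy of the vector residual, up to a quadratic error; see (12). The same decomposition gives semidifferentiability, Lipschitz continuity, and Lewis's gradient formula. The theorem of Qi and Yang is Proposition 4.3 below.

The two main ingredients have earlier sources. The decomposition is a symmetric-matrix form of Arnold's versal deformation [1]. Physicists know it as the Schrieffer–Wolff transformation [2], and it is treated as a local chart in [15, Sec. 3.1]. Differentiating along a conjugation orbit, as in the second identity of (11), is used to derive the Hessian of a $C^2$ spectral function in [9, Lem. 5.2], following Šilhavý [18]. Our contribution is to combine the two so that they replace the machinery listed above. The transfer results themselves are known. We take for granted only calculus, the spectral theorem, and the general facts about Clarke's Jacobian stated in section 2.1.

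We use the following notation. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The groups of orthogonal and of permutation matrices are $\mathcal O$ and $\mathcal P$, and $[A,B]:=AB-BA$. The diagonal matrix with diagonal $v$ is $\operatorname{Diag}[v]$, and the diagonal of a matrix $Z$ is the vector $\operatorname{diag}[Z]$. For $U\in\mathcal O$ we put
$$D_U(v):=U\operatorname{Diag}[v]\,U^T .$$
Thus $D_U:\mathbb R^n\to\mathcal S$ is a linear isometry with left inverse $Z\mapsto\operatorname{diag}[U^TZU]$. Throughout, $\Omega\subseteq\mathbb R^n$ is open and symmetric, and $\mathcal S_\Omega:=\{X\in\mathcal S\mid\lambda(X)\in\Omega\}$.

## 2. Preliminaries

We first fix the terminology of nonsmooth analysis and then prove the one matrix perturbation result that we need.

### 2.1. Basic concepts

Let $\Phi$ be a map between Euclidean spaces, defined near $z$. It is *strictly continuous* at $z$ if it is Lipschitz on a neighborhood of $z$. It is *directionally differentiable* at $z$ if
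$$\Phi'(z;h):=\lim_{\tau\searrow0}\frac{\Phi(z+\tau h)-\Phi(z)}{\tau}$$
exists for every $h$. It is *semidifferentiable* at $z$ if, for every $h$, the quotient $(\Phi(z+\tau\hat h)-\Phi(z))/\tau$ converges as $\tau\searrow0$ and $\hat h\to h$. Under strict continuity the last two notions agree, since replacing $\hat h$ by $h$ changes the quotient by $O(\|\hat h-h\|)$.

We write $\Phi'(z)$ for the Fréchet derivative. If $\Phi$ is strictly continuous at $z$, its *generalized Jacobian* $\partial\Phi(z)$ is the convex hull of all limits of $\Phi'(z_\nu)$, where $z_\nu\to z$ through points of differentiability. We use two standard facts, valid when $\Phi$ is Lipschitz on an open convex set [5, Props. 2.6.2 and 2.6.5]:

- The map $\partial\Phi$ is upper semicontinuous, with nonempty compact convex values.
- For $y,z$ in the set, $\Phi(y)-\Phi(z)=J(y-z)$, where $J$ is a convex combination of elements of $\partial\Phi$ at points of the segment from $z$ to $y$.

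**Definition 2.1.** Let $\Phi$ be strictly continuous and directionally differentiable at $z$. Then $\Phi$ is *semismooth* at $z$ if, as $h\to0$ and uniformly in $J\in\partial\Phi(z+h)$,
$$\Phi(z+h)-\Phi(z)-Jh=o(\|h\|). \tag{1}$$
It is *$\rho$-order semismooth* at $z$, where $0<\rho<\infty$, if in the same sense
$$\Phi(z+h)-\Phi(z)-Jh=O(\|h\|^{1+\rho}). \tag{2}$$
The case $\rho=1$ is called *strong semismoothness*.

The next lemma is standard; compare [19, Thm. 3.7] and [17].

**Lemma 2.2.** *Let $\Phi$ be strictly continuous at $z$.*

(a) *To verify (1) or (2), it suffices to consider those $h$ for which $\Phi$ is differentiable at $z+h$, with $J=\Phi'(z+h)$.*

(b) *If $\Phi'(z;h)$ exists for a given $h$, then it equals $Jh$ for some $J\in\partial\Phi(z)$.*

*Proof.* (a) Suppose that $\|\Phi(z+h)-\Phi(z)-Jh\|$ is at most $\epsilon\|h\|$, or at most $C\|h\|^{1+\rho}$, for all such pairs $(h,J)$ with $h$ in a small open ball. The inequality is preserved under limits of pairs, and then under convex combinations in $J$.

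(b) By the second fact above, $(\Phi(z+\tau h)-\Phi(z))/\tau=J_\tau h$ with $J_\tau$ as described there. By the first, $J_\tau$ has a cluster point in $\partial\Phi(z)$ as $\tau\searrow0$. ∎

### 2.2. A perturbation result for symmetric matrices

For any matrix $A$ and vector $v$,
$$[A,\operatorname{Diag}[v]]_{ij}=A_{ij}(v_j-v_i). \tag{3}$$
If $A$ is skew-symmetric, then $e^A\in\mathcal O$. For a fixed matrix $M$ and $A\to0$,
$$e^AMe^{-A}=M+[A,M]+O(\|A\|^2). \tag{4}$$

**Lemma 2.3.** *Let $X=\operatorname{Diag}[x]$. For all $H\in\mathcal S$ near $0$ the following hold.*

(a) *There are a symmetric $K$ and a skew-symmetric $A$, smooth in $H$ and zero at $H=0$, such that*
$$X+H=e^A(X+K)e^{-A},\qquad KX=XK,\qquad \langle K,[A,X]\rangle=0 .$$

(b) *There are $U\in\mathcal O$ and $k\in\mathbb R^n$ with $D_U(x)=X$ and $D_U(k)=K$. With $V:=e^AU$,*
$$X+H=D_V(x+k),\qquad \|k\|+\|A\|=O(\|H\|), \tag{5}$$
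$$H=D_V(k)+[A,X]+O(\|H\|^2)=K+[A,X]+O(\|H\|^2). \tag{6}$$

*Proof.* (a) Group the indices into blocks according to the value of $x_i$. Let $K$ range over the block diagonal symmetric matrices, and $A$ over the skew-symmetric matrices whose diagonal blocks vanish. The smooth map $(K,A)\mapsto e^A(X+K)e^{-A}$ has derivative $(K,A)\mapsto K+[A,X]$ at the origin. By (3) this is a bijection onto $\mathcal S$: the term $K$ supplies the diagonal blocks and $[A,X]$ supplies the other entries. In particular, the two terms are orthogonal. Now apply the inverse function theorem.

(b) Diagonalizing each block of $K$ gives $k$ and a block diagonal $U$, which commutes with $X$. Since $\|k\|=\|K\|$, part (a) gives (5). Next,
$$H=D_V(k)+D_V(x)-X=D_V(k)+e^AXe^{-A}-X,$$
so (4) gives the first equality in (6). The second follows from $D_V(k)=e^AKe^{-A}=K+O(\|H\|^2)$. ∎

The matrix $U$ need not depend continuously on $H$, and none of our estimates depends on how it is chosen. Note also that (5) shows that $\mathcal S_\Omega$ is open.

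## 3. Directional differentiability and semismoothness of spectral operators

In this section $F:\Omega\to\mathbb R^n$ is *equivariant*, meaning that $F(Px)=PF(x)$ for all $P\in\mathcal P$ and $x\in\Omega$. This setting covers spectral functions (Corollary 3.5) and their gradients (section 4) at once. The first lemma defines the *spectral operator* $G$ generated by $F$ and gives the expansion on which the section rests. It assumes no regularity of $F$.

**Lemma 3.1.** (a) *There is a unique map $G:\mathcal S_\Omega\to\mathcal S$ such that*
$$G(D_U(x))=D_U(F(x))\qquad\text{for all }U\in\mathcal O,\ x\in\Omega. \tag{7}$$
*It satisfies $G(QXQ^T)=QG(X)Q^T$ for all $Q\in\mathcal O$.*

(b) *For $x\in\Omega$, in the notation of Lemma 2.3,*
$$G(X+H)-G(X)=D_V\big(F(x+k)-F(x)\big)+[A,G(X)]+O(\|H\|^2). \tag{8}$$

*Proof.* (a) If $x_i=x_j$, equivariance under the transposition of $i$ and $j$ gives $F_i(x)=F_j(x)$. Hence some polynomial $p$ satisfies $p(x_i)=F_i(x)$ for all $i$, and then $D_U(F(x))=p(D_U(x))$. The same $p$ works for every $Px$. So the right side of (7) depends only on the matrix $D_U(x)$. Replacing $U$ by $QU$ gives the last assertion.

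(b) By (5) and (7), $G(X+H)=D_V(F(x+k))$ and $D_V(F(x))=e^AG(X)e^{-A}$. Apply (4) with $M=G(X)$. ∎

Conjugation by $Q\in\mathcal O$ is a linear isometry of $\mathcal S$ that commutes with $G$. In the proofs below we may therefore take $X=\operatorname{Diag}[x]$ with $x=\lambda(X)$. The implications from $G$ to $F$ will come from the following special case of (7):
$$G(\operatorname{Diag}[v])=\operatorname{Diag}[F(v)]. \tag{9}$$

**Proposition 3.2.** *Let $X\in\mathcal S_\Omega$.*

(a) *$G$ is semidifferentiable at $X$ if and only if $F$ is semidifferentiable at $\lambda(X)$.*

(b) *If $G$ is directionally differentiable at $X$, then so is $F$ at $\lambda(X)$.*

*Proof.* Part (b) and the necessity in (a) are immediate from (9).

Suppose that $F$ is semidifferentiable at $x$. Let $H=\tau\hat H$, where $\tau\searrow0$ and $\hat H\to\bar H$. By Lemma 2.3(a), $K/\tau$ and $A/\tau$ have limits $\bar K$ and $\bar A$ that depend only on $\bar H$. Every sequence of such pairs $(\tau,\hat H)$ has a subsequence along which $U$ converges to some $W\in\mathcal O$. Along it, $V\to W$ and $k/\tau=\operatorname{diag}[U^T(K/\tau)U]$ converges to some $\bar k$. Moreover, $D_W(x)=X$ and $D_W(\bar k)=\bar K$. By (8),
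$$\frac{G(X+\tau\hat H)-G(X)}{\tau}\longrightarrow D_W\big(F'(x;\bar k)\big)+[\bar A,G(X)] .$$
Since $G(X+t\bar K)=D_W(F(x+t\bar k))$ for small $t$, the first term on the right is $G'(X;\bar K)$. The limit is thus the same for all these subsequences, so the quotient converges. ∎

We turn to Lipschitz continuity. The transposition step in the next proof also appears in [8, Prop. 3].

**Proposition 3.3.** *$G$ is strictly continuous at $X\in\mathcal S_\Omega$ if and only if $F$ is strictly continuous at $\lambda(X)$.*

*Proof.* Necessity follows from (9). For sufficiency, let $N\subseteq\Omega$ be the union of the open $\delta$-balls about the finitely many points $P\lambda(X)$. For small $\delta$, the map $F$ is Lipschitz and bounded on each ball, and distinct balls are a positive distance apart. So $F$ is Lipschitz on the symmetric set $N$, with some constant $L>0$.

Let $y\in N$ and $Y=\operatorname{Diag}[y]$. Comparing $F(y)$ with $F(Py)$, where $P$ transposes $i$ and $j$, gives $|F_i(y)-F_j(y)|\le L|y_i-y_j|$. By (3), therefore, $\|[A,G(Y)]\|\le L\|[A,Y]\|$ for every $A$.

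Now apply Lemma 2.3 and (8) at $Y$. The matrices $K$ and $[A,Y]$ are orthogonal to each other, so by (6) each has norm at most $\|H\|+O(\|H\|^2)$. Hence
$$\|G(Y+H)-G(Y)\|\le L\|k\|+L\|[A,Y]\|+O(\|H\|^2)\le3L\|H\| \tag{10}$$
for all $H$ in a neighborhood of $0$ that may depend on $Y$. By conjugation, the bound $3L\|H\|$ holds in the same sense at every $Y\in\mathcal S_N$.

It follows that $G$ is $3L$-Lipschitz on any ball about $X$ contained in $\mathcal S_N$. Indeed, if the Lipschitz inequality failed for the endpoints of a segment, it would fail for one of its halves. Repeated halving would give such segments shrinking to a common point $Y$. Splitting a short one at $Y$ would contradict (10). ∎

The next proposition is the central step.

**Proposition 3.4.** *Let $X\in\mathcal S_\Omega$ and $0<\rho<\infty$.*

(a) *$G$ is semismooth at $X$ if and only if $F$ is semismooth at $\lambda(X)$.*

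(b) *If $F$ is $\rho$-order semismooth at $\lambda(X)$, then $G$ is $\min\{1,\rho\}$-order semismooth at $X$. If $G$ is $\rho$-order semismooth at $X$, then so is $F$ at $\lambda(X)$.*

*Proof.* By Propositions 3.2 and 3.3, if either map is strictly continuous and directionally differentiable at the relevant point, then so is the other. It remains to transfer the estimates (1) and (2).

Suppose that $F$ is semismooth at $x$. Let $H$ be small and such that $G$ is differentiable at $Y:=X+H$. Take $A,V,k$ from Lemma 2.3 and hold them fixed. Differentiate the identities
$$G(D_V(v))=D_V(F(v)),\qquad G(e^{tA}Ye^{-tA})=e^{tA}G(Y)e^{-tA}$$
at $v=x+k$ and at $t=0$, respectively. The first shows that $F$ is differentiable at $x+k$, because $D_V$ has a linear left inverse. We obtain
$$G'(Y)D_V(k)=D_V\big(F'(x+k)k\big),\qquad G'(Y)[A,Y]=[A,G(Y)]. \tag{11}$$

Each of $A$, $Y-X$, and $G(Y)-G(X)$ is $O(\|H\|)$. We may therefore replace $X$ by $Y$ in the commutators of (6) and (8):
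$$\begin{aligned}
H&=D_V(k)+[A,Y]+O(\|H\|^2),\\
G(Y)-G(X)&=D_V\big(F(x+k)-F(x)\big)+[A,G(Y)]+O(\|H\|^2).
\end{aligned}$$
The norm of $G'(Y)$ is at most a Lipschitz constant of $G$ near $X$. Apply $G'(Y)$ to the first line and subtract the result from the second. By (11) the commutators cancel, leaving
$$G(Y)-G(X)-G'(Y)H=D_V\big(F(x+k)-F(x)-F'(x+k)k\big)+O(\|H\|^2). \tag{12}$$
Since $D_V$ is an isometry and $\|k\|=O(\|H\|)$, the right side is $o(\|H\|)$. If $F$ is $\rho$-order semismooth at $x$, it is $O(\|H\|^{1+\min\{1,\rho\}})$. Lemma 2.2(a) completes this direction.

Conversely, suppose that $G$ is semismooth at $X$. Let $h$ be small and such that $F$ is differentiable at $x+h$, and put $H=\operatorname{Diag}[h]$. By (9), $G'(X+H;H)$ exists and equals $\operatorname{Diag}[F'(x+h)h]$. By Lemma 2.2(b), it equals $JH$ for some $J\in\partial G(X+H)$. Thus
$$\|F(x+h)-F(x)-F'(x+h)h\|=\|G(X+H)-G(X)-JH\| .$$
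As $\|H\|=\|h\|$, Lemma 2.2(a) carries either estimate from $G$ to $F$. ∎

These propositions contain the results of [16, Sec. 3] on spectral functions.

**Corollary 3.5.** *Let $f:\Omega\to\mathbb R$ be symmetric. Then Propositions 3.2–3.4 hold with $f$ in place of $F$ and $f\circ\lambda$ in place of $G$.*

*Proof.* The map $F(x):=f(x)(1,\dots,1)^T$ is equivariant and generates $G(X)=f(\lambda(X))I$. Multiplying a scalar function by a fixed nonzero vector or matrix affects none of the properties concerned. ∎

## 4. $LC^1$ and $SC^1$ spectral functions

To apply section 3 to gradients, we need to know that $\nabla(f\circ\lambda)$ is a spectral operator. This is Lewis's formula [11], and it too follows from Lemma 2.3.

**Lemma 4.1.** *Let $f:\Omega\to\mathbb R$ be symmetric. Then $f\circ\lambda$ is differentiable on $\mathcal S_\Omega$ if and only if $f$ is differentiable on $\Omega$. In that case $\nabla f$ is equivariant, and $\nabla(f\circ\lambda)$ is the spectral operator generated by $\nabla f$.*

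*Proof.* Necessity follows from $f(v)=(f\circ\lambda)(\operatorname{Diag}[v])$.

Let $f$ be differentiable. Differentiating $f(Px)=f(x)$ shows that $\nabla f$ is equivariant. Let $G$ be the spectral operator it generates. By conjugation it suffices to consider $X=\operatorname{Diag}[x]$. Then (5) gives
$$(f\circ\lambda)(X+H)-(f\circ\lambda)(X)=f(x+k)-f(x)=\langle\nabla f(x),k\rangle+o(\|H\|).$$
Since $D_U$ is an isometry, $\langle\nabla f(x),k\rangle=\langle G(X),K\rangle$. The matrix $G(X)$ is diagonal and $[A,X]$ has zero diagonal, so (6) gives $\langle G(X),K\rangle=\langle G(X),H\rangle+O(\|H\|^2)$. ∎

The next statement includes [16, Props. 4.3 and 4.4].

**Proposition 4.2.** *Let $f:\Omega\to\mathbb R$ be symmetric.*

(a) *Suppose that $f$ is differentiable on $\Omega$, and let $X\in\mathcal S_\Omega$. Then $\nabla(f\circ\lambda)$ is strictly continuous (respectively, semidifferentiable) at $X$ if and only if $\nabla f$ has the same property at $\lambda(X)$. If $\nabla(f\circ\lambda)$ is directionally differentiable at $X$, then so is $\nabla f$ at $\lambda(X)$.*

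(b) *$f\circ\lambda$ is $LC^1$ on $\mathcal S_\Omega$ if and only if $f$ is $LC^1$ on $\Omega$.*

*Proof.* By Lemma 4.1, part (a) is Propositions 3.2 and 3.3 for $F=\nabla f$. Under either hypothesis in (b), both functions are differentiable by Lemma 4.1, so (a) applies at every $X\in\mathcal S_\Omega$. Every point of $\Omega$ is a permutation of some $\lambda(X)$, and equivariance carries strict continuity of $\nabla f$ from a point to its permutations. ∎

We arrive at the main theorem of [16].

**Proposition 4.3.** *Let $f:\Omega\to\mathbb R$ be symmetric.*

(a) *Suppose that $f$ is differentiable on $\Omega$, and let $X\in\mathcal S_\Omega$ and $0<\rho<\infty$. Then $\nabla(f\circ\lambda)$ is semismooth at $X$ if and only if $\nabla f$ is semismooth at $\lambda(X)$. Order $\rho$ for $\nabla f$ at $\lambda(X)$ implies order $\min\{1,\rho\}$ for $\nabla(f\circ\lambda)$ at $X$. Order $\rho$ for $\nabla(f\circ\lambda)$ at $X$ implies order $\rho$ for $\nabla f$ at $\lambda(X)$.*

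(b) *$f\circ\lambda$ is $SC^1$ on $\mathcal S_\Omega$ if and only if $f$ is $SC^1$ on $\Omega$.*

*Proof.* By Lemma 4.1, part (a) is Proposition 3.4 for $F=\nabla f$. Part (b) follows from (a) exactly as in Proposition 4.2. ∎

*Remarks.* In [16, Sec. 4], $f$ is symmetric on $\mathbb R^n$ and differentiable on an open set that is not required to be symmetric. That case is covered here, because $f$ is then differentiable on the union of the permuted copies of the set.

Section 3 also recovers two results of Sun and Sun. A continuous piecewise linear map is strongly semismooth, since its residual at points of differentiability vanishes for small $h$. Taking $f(x)$ to be the $i$th largest entry of $x$ in Corollary 3.5 shows that $\lambda_i$ is strongly semismooth [20]. Taking $F(x)=(|x_1|,\dots,|x_n|)^T$ in Proposition 3.4 shows the same for the matrix absolute value [19]. As observed in [16], the first of these results and the chain rule of [10] give another proof that $f\circ\lambda$ inherits semismoothness from $f$. That route does not extend directly to $\nabla(f\circ\lambda)$, which also depends on the eigenvectors.

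## 5. An example

The quadratic error in (12) does occur, and the order $\min\{1,\rho\}$ cannot be improved. Let $n=2$, $\Omega=\{x\mid x_1\ne x_2\}$, and $f(x)=|x_1-x_2|$. On $\Omega$ the gradient $\nabla f$ is locally constant, so it is $\rho$-order semismooth for every $\rho$. The spectral function
$$(f\circ\lambda)(Y)=\sqrt{(Y_{11}-Y_{22})^2+4Y_{12}^2}$$
is smooth on $\mathcal S_\Omega$. For its gradient $G$, Lemma 4.1 gives
$$G(X+H)=\frac{X+H}{\sqrt{1+t^2}},\qquad\text{where}\quad X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad H=\begin{pmatrix}0&t\\t&0\end{pmatrix}.$$
With $g(t):=(1+t^2)^{-1/2}$, the $(1,1)$ entry of $G(X+H)-G(X)-G'(X+H)H$ is
$$g(t)-g(0)-tg'(t)=\tfrac12t^2+O(t^4).$$
Hence $G$ is not $\rho$-order semismooth at $X$ for any $\rho>1$.
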